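\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\renewcommand{\proofname}{\textup{\textbf{Proof}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\quit}{\mathsf{quit}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\ready}{\mathsf{ready}}

\title{The Multi-Armed Bandit with One Exponential-Utility Constraint Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A discounted multi-armed bandit with $W$ constraints is solved by a randomization over $W+1$ priority rules when the objective and the constraints share their transition rates. Under exponential utility the rates need not be shared. This paper shows that one constraint then makes exact optimization undecidable. The setting is that of finite-state bandits with termination, rational rewards and transition rates, and randomized history-dependent policies. For one fixed system of four bandits, no algorithm can decide from the constraint's bound and a rational threshold whether the optimal value reaches that threshold. With five bandits and one constraint, every optimal policy can be noncomputable. With five bandits and two constraints, the optimal value can be a noncomputable number. The last result needs two constraints: with one constraint and transient rates, the optimal value can be computed to any accuracy.
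\end{abstract}

\section{Introduction}

In the \emph{multi-armed bandit}, a decision maker faces several Markov chains with rewards (bandits) and advances one of them at each epoch while the others stand still. A \emph{priority rule} ranks the states of all the bandits once and for all, and it always plays the bandit whose current state ranks first. Gittins and Jones \cite{GJ} proved that some priority rule maximizes expected discounted income. Denardo, Park and Rothblum \cite{DPR} extended this theorem to a model in which play terminates at random and the utility of total income is linear or exponential.

Denardo, Feinberg and Rothblum \cite{DFR} added $W$ constraints, each a lower bound on the expected utility of another type of income. For linear utility, they proved that an initial randomization over $W+1$ priority rules is optimal, and they computed one by column generation. Their unconstrained results hold equally for exponential utility. Their constrained results meet what they call a roadblock \cite[Section 7.7]{DFR}. Under exponential utility the payoffs enter the transition rates, so each type of income has rates of its own, and their method requires the rates to agree.

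The present paper shows that no exact algorithm gets past this roadblock. In each of the following examples the rewards and transition rates are rational, and policies may randomize and use the whole history. The first constraint has an exponential utility function, risk-averse or risk-seeking. The other utility functions can be linear or exponential.
\begin{itemize}
\item There is a fixed system of four bandits with one constraint for which it is undecidable whether the optimal value reaches a threshold. The only inputs are the threshold and the constraint's bound. Three of the bandits have at most two states, and the two sets of transition rates can be made as close as one likes (Proposition \ref{main}).
\item Undecidability persists, with more bandits, when successive plays of each bandit have independent and identically distributed outcomes (Proposition \ref{iid}).
\item There is a problem with five bandits and one constraint that has optimal policies, none of which is computable (Proposition \ref{policy}).
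\item There is a feasible problem with five bandits and two constraints whose optimal value is not a computable number (Proposition \ref{value}).
\end{itemize}
None of these results holds with fewer constraints. Without constraints, a priority rule is optimal and can be found in cubic time \cite{DFR}. With one constraint and transient rates, the optimal value can be approximated to any accuracy (Proposition \ref{approx}).

Earlier work on neighboring models is largely positive. When the types differ only through constant discount factors, Feinberg and Shwartz \cite{FS} showed that a constrained Markov decision problem has an optimal policy that is eventually stationary. Bahmani et al.\ \cite{BPSTT} give recent algorithms for sums of such criteria. Baier et al.\ \cite{BCMP} give decision procedures for a single exponential criterion. Kumar et al.\ \cite{KBKH} approximate constrained risk-sensitive problems with discounted costs by truncating the horizon. Known lower bounds include NP-hardness of mean-variance optimization (Mannor and Tsitsiklis \cite{MT}), PSPACE-hardness of restless bandits (Papadimitriou and Tsitsiklis \cite{PT}), and reductions from the Positivity problem, whose decidability is a long-standing question, to quantile and conditional value-at-risk criteria (Piribauer and Baier \cite{PB}). We know of no earlier undecidability result for the constrained bandit of \cite{DFR}.

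The argument has two parts. The first chooses the payoffs so that, under an auxiliary probability law, the objective and the constraint measure the first and second moments of one random product. The best conceivable value is attained only if that product is constant. The link between zero variance and hitting a target exactly is taken from \cite{MT}, where it is applied to sums over a finite horizon. The second part builds a target problem from a two-counter machine. Chance proposes the machine's moves, and the decision maker exposes a false one. This division of labor is familiar from counter games and from Markov decision processes with counters \cite{ACMSS,BJK,NPR}. What is new is to carry it out with independent, uncontrolled chains that interact only through one constraint on an expectation.

\section{The model}

There are $K$ bandits, with disjoint finite sets $N_1,\dots,N_K$ of states. A \emph{multi-state} $s$ lists a state $s_k$ of each bandit, and an initial multi-state $\hat s$ is given. Playing bandit $k$ in state $i$ moves it to $j\in N_k$ with probability $p(i,j)$. With the remaining probability $p(i,0)$, the play of all bandits terminates.

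There are $W+1$ types of income, numbered $0$ through $W$. The transition from $i$ to $j$ pays $x_w(i,j)$ units of type $w$, and termination from $i$ pays $x_w(i,0)$.

\subsection{Utility}

Total income of type $w$ is valued by a utility function $u_w$, which is one of the three in Table 1. The constant $\lambda$ is positive. As in \cite{DFR}, the payoffs are summarized by \emph{transition rates} $q_w(i,j)$ and \emph{rewards} $r_w(i)$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\multicolumn{3}{c}{\textbf{Table 1}. Transition rates and rewards.}\\
$u_w(x)$ & $q_w(i,j)$ & $r_w(i)$\\ \hline
$x$ & $p(i,j)$ & $p(i,0)x_w(i,0)+\sum_{j\ne0}p(i,j)x_w(i,j)$\\
$-e^{-\lambda x}$ & $p(i,j)e^{-\lambda x_w(i,j)}$ & $-p(i,0)e^{-\lambda x_w(i,0)}$\\
$e^{\lambda x}$ & $p(i,j)e^{\lambda x_w(i,j)}$ & $p(i,0)e^{\lambda x_w(i,0)}$
\end{tabular}
\end{center}

\subsection{Two hypotheses}

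Let $p^k$ and $q_w^k$ be the matrices of transition probabilities and type-$w$ rates of bandit $k$. A square matrix is \emph{transient} if its powers tend to zero.

\medskip\noindent
\textbf{Hypothesis T.} The numbers $p(i,j)$, $q_w(i,j)$ and $r_w(i)$ are rational, and all of the matrices $p^k$ and $q^k_w$ are transient.

\medskip\noindent
\textbf{Hypothesis D.} Hypothesis T holds, and every row of each of these matrices sums to less than $1$.

\medskip
The positive results assume Hypothesis T, and the examples satisfy Hypothesis D. Rationality is required of the rewards and rates, which are the inputs to the algorithms in \cite{DFR}. For an exponential type, this means that $\lambda$ times each payoff is the logarithm of a rational number.

\subsection{Policies}

A \emph{history} $h$ is a finite sequence of plays and their outcomes, starting at $\hat s$, in which every outcome has positive probability and none is termination. Let $|h|$ be its length, $s(h)$ its last multi-state, and $q_w(h)>0$ the product of the type-$w$ rates along it. A \emph{policy} $\pi$ gives the probability $\pi(k\mid h)$ of playing bandit $k$ after $h$. It is \emph{computable} if one algorithm approximates $\pi(k\mid h)$ to any requested accuracy, given $k$ and $h$.

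Let $y(h,k)$ be the product of the probabilities with which $\pi$ selects the plays in $h$ and then selects $k$. These weights satisfy
\begin{equation}\label{flow}
y\ge0,\qquad \sum_k y(\emptyset,k)=1,\qquad \sum_{k'}y((h,k,j),k')=y(h,k),
\end{equation}
the last equation holding for each history $(h,k,j)$. Every solution of (\ref{flow}) comes from a policy, namely one with $\pi(\cdot\mid h)$ proportional to $y(h,\cdot)$. The expected type-$w$ utility is
\begin{equation}\label{V}
V_w^\pi=\sum_{h,k}y(h,k)\,q_w(h)\,r_w(s_k(h)).
\end{equation}
Let $\mathcal V$ be the set of all vectors $(V_0^\pi,\dots,V_W^\pi)$. Let $\mathcal V_\tau$ be the corresponding set when (\ref{V}) is restricted to $|h|<\tau$. By (\ref{flow}), optimization over $\mathcal V_\tau$ is a finite linear program.

\begin{prop}\label{tail}
Suppose Hypothesis T holds. One can compute rationals $\epsilon_\tau\to0$ such that, for every policy and type, the terms of (\ref{V}) with $|h|\ge\tau$ have total absolute value at most $\epsilon_\tau$. The set $\mathcal V$ is compact and convex.
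\end{prop}

\begin{proof}
The product vector used here is from \cite{DPR,DFR}. Fix $w$ and put $\xi^k=(I-q^k_w)^{-1}\mathbf 1\ge\mathbf 1$. Then $q^k_w\xi^k=\xi^k-\mathbf 1\le\theta\xi^k$ for all $k$, with a computable rational $\theta<1$. Set $\xi(s)=\prod_k\xi^k(s_k)\ge1$. Induction on $t$ gives
\[
\sum_{|h|=t}\sum_k y(h,k)\,q_w(h)\,\xi(s(h))\le\theta^t\xi(\hat s).
\]
The tail is therefore at most $\max_i|r_w(i)|\,\xi(\hat s)\,\theta^\tau/(1-\theta)$. (The same estimate for $p$ shows that play terminates with probability $1$.) Thus (\ref{V}) is a continuous linear function on the solutions of (\ref{flow}), which form a convex set that is compact in the product topology.
\end{proof}

Given rational bounds $C_1,\dots,C_W$, the constrained problem is:

\medskip\noindent
\textbf{Program 1.} Maximize $V_0^\pi$, subject to $V_w^\pi\ge C_w$ for $w=1,\dots,W$.

\medskip\noindent
Its optimal value is denoted $F$. By Proposition \ref{tail}, an optimal policy exists whenever Program 1 is feasible.

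\subsection{Illustration}

A small example shows why priority rules no longer suffice. It is not used later. There are two bandits, with one state each, called $a$ and $b$. Both utilities are risk-averse, and the data are:
\begin{center}
\begin{tabular}{cccccc}
$i$ & $p(i,i)$ & $q_0(i,i)$ & $r_0(i)$ & $q_1(i,i)$ & $r_1(i)$\\ \hline
$a$ & $1/3$ & $1/3$ & $-2/3$ & $2/3$ & $-2/3$\\
$b$ & $1/3$ & $1/3$ & $-4/3$ & $1/9$ & $-8/9$
\end{tabular}
\end{center}
A policy amounts to a random infinite word in $a$ and $b$, which is followed until termination. The priority rules are $a^\infty$ and $b^\infty$. Their utility vectors are $(-1,-2)$ and $(-2,-1)$.

\begin{prop}
Let $-2<C_1<-1$. Under every optimal policy for this example, the letter $a$ has limiting frequency $\log3/\log6$ with probability $1$.
\end{prop}

\begin{proof}
The set $\mathcal V$ is convex, and $b^\infty$ is strictly feasible. Hence there is a price $\rho_0\ge0$ such that almost every word of an optimal policy maximizes $V_0+\rho_0V_1$. The price is positive, since $a^\infty$ is the only maximizer of $V_0$ and is infeasible.

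The tail of a maximizing word after $t$ letters is maximizing for the price $\rho_t$ obtained from $\rho_0$ by doubling at each $a$ and dividing by $3$ at each $b$. Beginning that tail with $ab$ instead of $ba$ gains $\frac49-\frac8{27}\rho_t$. So if $a$ is played at a price above $3/2$, it is played forever after. That is impossible, since $b^\infty$ is better than $a^\infty$ at prices above $1$. Likewise, if $b$ is played at a price below $3/2$, it is played forever after. That too is impossible, since the price falls below $1$. It follows that $\log\rho_t$ is bounded, which gives the stated frequency.
\end{proof}

This frequency is irrational, so no randomization over eventually periodic schedules is optimal. Evenly spread schedules of this sort are familiar from queueing control; see Hajek \cite{H}. The cause here is that the price of the constraint changes during play, and its value $\rho_02^m3^{-n}$ records two integers. The sections that follow use two such integers as counters.

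\section{Hitting a target}

\subsection{Target problems}

A \emph{target problem} is played on $\Z^J$. It has a starting position $z$ and finitely many bandits of two kinds, with at least one of each.
\begin{itemize}
\item A \emph{mover} is a finite Markov chain with a given initial state and a rational stochastic matrix $\kappa$. Its transition from $i$ to $j$ adds a \emph{displacement} $d(i,j)\in\Z^J$ to the position.
\item A \emph{stopper} has one state $i$. Playing it adds $d(i,0)\in\Z^J$ to the position and ends the play.
\end{itemize}
The decision maker \emph{wins} if the play ends and the final position is $0$. A policy is \emph{winning} if it wins with probability $1$. It will be convenient to regard the entire path of each mover as drawn in advance, independently of the other paths and of the policy's randomization.

A target problem also has rational \emph{bases} $\mu_1,\dots,\mu_J>1$. They are multiplicatively independent, meaning that $\mu^d=\prod_l\mu_l^{d_l}$ equals $1$ only for $d=0$. The \emph{multiplier} of a transition is $m(i,j)=\mu^{d(i,j)}$. It is required that
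\begin{equation}\label{drift}
\sum_j\kappa(i,j)\,m(i,j)^2<1\ \text{ at each state of a mover},\qquad m(i,0)\le1\ \text{ at each stopper}.
\end{equation}
By the Cauchy--Schwarz inequality, (\ref{drift}) implies $\sum_j\kappa(i,j)m(i,j)<1$.

Let $Z$ be the product of the multipliers of all plays if the play ends, and let $Z=0$ otherwise. Put $\zeta=\mu^{-z}$. Because the bases are independent,
\begin{equation}\label{win}
\text{the decision maker wins if and only if } Z=\zeta.
\end{equation}
The symbol $\E^\pi$ always denotes expectation in the target problem.

\subsection{Moments as utilities}

A target problem is turned into a multi-armed bandit by keeping its bandits and states and setting
\begin{equation}\label{p}
p(i,j)=\kappa(i,j)\,m(i,j)\ \text{ for movers},\qquad p(i,0)=1\ \text{ for stoppers}.
\end{equation}
Every state has $p(i,0)>0$. The two models have the same histories, hence the same policies.

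\begin{prop}\label{moment}
Let $\ell\in\{1,2\}$, and give each stopper $i$ a rational bonus $b(i)\in[-\frac12,\frac12]$. Let $u$ be a utility function from Table 1, exponential if $\ell=2$. There are payoffs for the bandit (\ref{p}), with rewards and rates that satisfy Hypothesis D, under which each policy $\pi$ has expected utility
\[
V^\pi=u(0)+\E^\pi[\,b\,Z^\ell\,].
\]
Here $b$ is the bonus of the stopper that is played, and $b=0$ if none is. The payoffs do not depend on $z$.
\end{prop}

\begin{proof}
For a state $i$ of a mover, set
\[
q(i,j)=\kappa(i,j)\,m(i,j)^\ell,\qquad a(i)=\sum_jq(i,j)<1,\qquad r(i)=u(0)[1-a(i)].
\]
For a stopper, set $a(i)=0$ and $r(i)=u(0)+b(i)m(i,0)^\ell$.

These data come from payoffs. If $u$ is linear, then $q=p$ and $u(0)=0$, and it suffices to pay $r(i)$ at stopper $i$ and nothing elsewhere. If $u$ is exponential, then $u(0)=\pm1$ and every $r(i)$ is nonzero with the sign of $u(0)$. The payoffs are then defined by $|u(x(i,j))|=m(i,j)^{\ell-1}$ and $u(x(i,0))=r(i)/p(i,0)$.

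Let $G_t=\sum_{|h|=t}\sum_ky(h,k)q(h)$. Then $G_0=1$, and (\ref{flow}) gives
\[
G_{t+1}=\sum_{|h|=t}\sum_ky(h,k)\,q(h)\,a(s_k(h)).
\]
In particular $G_t\to0$. The terms $u(0)[1-a(i)]$ of the rewards thus contribute $u(0)\sum_t(G_t-G_{t+1})=u(0)$ to (\ref{V}).

Write $\kappa(h)$ and $m(h)$ for products along $h$. If bandit $k$ is the stopper $i$, its bonus contributes $y(h,k)\kappa(h)\,b(i)[m(h)m(i,0)]^\ell$ for each $h$. In the target problem, $y(h,k)\kappa(h)$ is the probability that $h$ occurs and this stopper is played next. These contributions sum to $\E^\pi[bZ^\ell]$.
\end{proof}

\subsection{A single constraint}

The \emph{program of a target problem} is the instance of Program 1 with $W=1$ that is obtained as follows. Type $0$ has $\ell=1$ and all bonuses equal to $\frac12$. Type $1$ has $\ell=2$ and all bonuses equal to $-\frac12$. A threshold $C_0$ and the bound $C_1$ are given by
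\begin{equation}\label{C}
C_0=u_0(0)+\zeta/2,\qquad C_1=u_1(0)-\zeta^2/2.
\end{equation}
Here and below, $u_1$ is exponential and $u_0$ is any function in Table 1. The starting position affects only $C_0$ and $C_1$.

\begin{prop}\label{tight}
The program of a target problem is feasible and has $F\le C_0$. A policy $\pi$ is feasible with $V_0^\pi=C_0$ if and only if it is winning.
\end{prop}

\begin{proof}
By Proposition \ref{moment}, the program maximizes $\E^\pi Z$ subject to $\E^\pi Z^2\le\zeta^2$. A policy that never plays a stopper is feasible. Every feasible policy satisfies
\[
0\le\E^\pi(Z-\zeta)^2\le2\zeta\,(\zeta-\E^\pi Z).
\]
Hence $\E^\pi Z\le\zeta$, and equality forces $Z=\zeta$ with probability $1$. Conversely, a policy with $Z=\zeta$ almost surely is feasible and has $\E^\pi Z=\zeta$. Now apply (\ref{win}).
\end{proof}

\section{Undecidability}

\subsection{Counter machines}

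A \emph{machine} has two nonnegative integer counters $c_1$ and $c_2$ and a finite list of instructions, one of which is executed first. There are three kinds of instruction, and each has one or two \emph{moves}.
\begin{itemize}
\item An addition has one move, which \emph{increments} a counter and names the next instruction.
\item A test of a counter has two moves, each naming a next instruction. The \emph{zero move} is made if the counter is $0$, and it changes no counter. Otherwise the \emph{decrement} is made, and it subtracts $1$ from the counter.
\item The halting instruction has one move, called $\halt$.
\end{itemize}
The following theorem of Minsky \cite[Chapter 14]{M} will be used. \emph{For every partial recursive function $\psi$ there is a machine that, started with counters $(2^n,0)$, halts if and only if $\psi(n)$ is defined, and then ends with counters $(2^{\psi(n)},0)$.} In particular, there is a machine $M^*$ for which
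\[
H=\{n\ge0: M^*\text{ halts from }(n,0)\}
\]
is a complete recursively enumerable set, and so is undecidable.

\subsection{Four bandits}

The target problem for a machine has $J=2$. For an integer $\nu\ge2$, its bases are
\[
\alpha=(\nu+1)/\nu,\qquad\beta=\nu/(\nu-1).
\]
They satisfy $1<\alpha<\beta<\alpha^2$, the last inequality being equivalent to $\nu^2>\nu+1$. They are also independent. Since $\nu$ is coprime to $\nu\pm1$, the equation $\alpha^m\beta^n=1$ forces $m=n$, and then $m=0$.

Bandit 4 is a stopper with displacement $0$.

Bandits 2 and 3 are deterministic two-state movers, called \emph{drains}. Bandit 2 subtracts $1$ from the first coordinate when it is first played, and it subtracts $2$ at each later play. Bandit 3 does the same to the second coordinate. The total amounts that a drain can subtract form the set
\[
A=\{0\}\cup\{1,3,5,\dots\}.
\]

Bandit 1 guesses a run of the machine without looking at the counters. Its states are the moves of the machine and two further states, $\start$ and $\quit$. Let $\Delta(j)\in\Z^2$ be the change that move $j$ makes in the counters, with $\Delta(\halt)=\Delta(\quit)=0$. Each state $i$ has the \emph{offset} $o(i)$ in Table 2.

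\begin{center}
\begin{tabular}{lc}
\multicolumn{2}{c}{\textbf{Table 2}. Offsets.}\\
state $i$ & $o(i)$\\ \hline
$\start$, $\halt$, each increment & $(2,2)$\\
decrement of $c_1$ & $(2,5)$\\
decrement of $c_2$ & $(5,2)$\\
zero move for $c_1$ & $(-1,5)$\\
zero move for $c_2$ & $(5,-1)$\\
$\quit$ & $(1,1)$
\end{tabular}
\end{center}

\noindent
\textbf{Guesser} (for a machine and a rational $\eta$ with $0<\eta\le1/3$).
\begin{enumerate}
\item The initial state is $\start$, which names the machine's first instruction.
\item From a state $i\notin\{\halt,\quit\}$, go with probability $\eta$ to each move of the instruction that $i$ names. Go to $\quit$ with the remaining probability. The transition to $j$ has displacement $2\Delta(j)+o(j)-o(i)$.
\item The states $\halt$ and $\quit$ are absorbing, and their loops have displacement $(-2,0)$.
\end{enumerate}

In Step 2, the multiplier of the transition to $\quit$ is one of
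\[
\alpha^{-1}\beta^{-1},\quad\alpha^{-1}\beta^{-4},\quad\alpha^{-4}\beta^{-1},\quad\alpha^{2}\beta^{-4},\quad\alpha^{-4}\beta^{2}.
\]
Each is less than $1$. So are the multipliers in Step 3 and those of the drains. Consequently (\ref{drift}) holds when $\eta$ is small enough, and such an $\eta$ is now fixed.

Given an input $n\ge0$, let $Y_t$ equal $(2n+2,2)$ plus the sum of the Guesser's first $t$ displacements. Let $i_t$ be its state after $t$ steps. Up to and including its first entry into $\{\halt,\quit\}$, the offsets telescope, and
\begin{equation}\label{Y}
Y_t=2c+o(i_t),\qquad\text{where }\ c=(n,0)+\Delta(i_1)+\dots+\Delta(i_t).
\end{equation}
The Guesser's path is \emph{faithful} for as long as it makes the moves that the machine makes from $(n,0)$. Remaining at $\halt$ after reaching it faithfully also counts as faithful.

\begin{prop}\label{faithful}
While the path is faithful, $Y_t\notin A\times A$. At its first unfaithful step, $Y_t\in A\times A$.
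\end{prop}

\begin{proof}
On a faithful path, $c\ge0$ in (\ref{Y}). At $\start$, at an increment, and on entry to $\halt$, the second coordinate of $Y_t$ is even and positive. The loop at $\halt$ does not change it. At a decrement, the coordinate of the affected counter is even and positive. At a zero move, the coordinate of the tested counter is $-1$. None of these numbers is in $A$.

The first unfaithful step is of one of three kinds. In the last two, suppose that the counter involved is $c_1$, the other case being symmetric.
\begin{itemize}
\item Entry to $\quit$. Here $c\ge0$ and $Y_t=(2c_1+1,\,2c_2+1)$.
\item A decrement of a counter that was $0$. Here $c_1=-1$, $c_2\ge0$ and $Y_t=(0,\,2c_2+5)$.
\item A zero move for a positive counter. Here $c_1\ge1$, $c_2\ge0$ and $Y_t=(2c_1-1,\,2c_2+5)$.
\end{itemize}
In each case both coordinates are in $A$.
\end{proof}

\begin{prop}\label{halting}
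With $z=(2n+2,2)$, these four bandits have a winning policy if and only if the machine does not halt from $(n,0)$.
\end{prop}

\begin{proof}
Suppose the machine does not halt. The path is faithful for $t$ steps with probability $\eta^t$, so an unfaithful step occurs almost surely. Play the Guesser until it does. The position is then in $A\times A$. Use the drains to bring it to $0$, and play the stopper.

Suppose the machine halts. With positive probability, the Guesser's path reaches $\halt$ faithfully and so is faithful forever. Under any policy, the position at every moment equals $Y_t$, for some $t$, less a member of $A\times A$. On the event just described, Proposition \ref{faithful} shows that the position is never $0$.
\end{proof}

\subsection{The main result}

\begin{prop}\label{main}
Let $u_1$ be exponential, let $u_0$ be linear or exponential, and let $\delta>0$. There is a system of four bandits with one constraint, satisfying Hypothesis D, that has these properties.
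\begin{itemize}
\item[(a)] The set of rational pairs $(C_0,C_1)$ for which some policy has $V_0^\pi\ge C_0$ and $V_1^\pi\ge C_1$ is undecidable. Its complement is a complete recursively enumerable set.
\item[(b)] Bandits 2, 3 and 4 have two, two and one states, respectively.
\item[(c)] $|q_1(i,j)-q_0(i,j)|\le\delta\,q_0(i,j)$ for all $i$ and $j$.
\end{itemize}
\end{prop}

\begin{proof}
Use the program of the target problem for $M^*$. Its bandits do not depend on $n$, and they satisfy (b). Given $n$, compute the rationals $C_0$ and $C_1$ from (\ref{C}) with $\zeta=\alpha^{-2n-2}\beta^{-2}$. By Propositions \ref{tight} and \ref{halting}, this pair is in the set if and only if $n\notin H$.

By Proposition \ref{tail}, a pair is in the set if and only if, for every $\tau$, some $v\in\mathcal V_\tau$ has $v_w\ge C_w-\epsilon_\tau$ for $w=0,1$. The ``if'' part uses the compactness of $\mathcal V$. The condition for each $\tau$ is decidable, so the complement is recursively enumerable. This proves (a).

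The ratio of $q_1(i,j)$ to $q_0(i,j)$ is $m(i,j)$. Every entry of a displacement has absolute value at most $6$, so $\beta^{-12}\le m(i,j)\le\beta^{12}$. Taking $\nu$ large gives (c).
\end{proof}

If (c) held with $\delta=0$, the method of \cite{DFR} would solve the problem exactly. Note also that (a) makes feasibility undecidable for $W=2$.

\subsection{A single income}

The two types can be one and the same income if the model is extended slightly, by allowing each terminal payoff to be a fair lottery over two values. Take $u_0$ linear and $u_1$ risk-averse in Proposition \ref{main}. Pay $x_1(i,j)$ on each nonterminal transition. At termination from $i$, pay $\bar x_i+t_i$ or $\bar x_i-t_i$, where
\[
p(i,0)\,\bar x_i=r_0(i)-\sum_{j\ne0}p(i,j)x_1(i,j),\qquad
p(i,0)\,e^{-\lambda\bar x_i}\cosh(\lambda t_i)=-B\,r_1(i).
\]
Since $p(i,0)>0$ and $r_1(i)<0$, these equations are solvable for all $i$ once the integer $B$ is large enough. For this income, the linear data are $(q_0,r_0)$ and the exponential data are $(q_1,Br_1)$. Thus undecidability persists for the problem of maximizing expected income subject to a lower bound on the expected exponential utility of that same income.

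\subsection{Bandits without memory}

A bandit is \emph{memoryless} if its transition probabilities and payoffs do not depend on its current state. It is then a slot machine with a known distribution, whose state merely displays the latest outcome. The next proof stores the states of the movers in the position, an idea that is also used for robot games \cite{NPR}.

\begin{prop}\label{iid}
For the same utility functions, part (a) of Proposition \ref{main} holds for a fixed finite system of memoryless bandits with one constraint that satisfies Hypothesis D.
\end{prop}

\begin{proof}
Begin with the target problem for $M^*$. Replace each state of a mover by two copies, and split each transition evenly between the two copies of its destination. The proof of Proposition \ref{halting} is unaffected. Call this the old problem.

For each state $i$ of an old mover, add a coordinate, with unit vector $f_i$, and create a new mover $B_i$. Each play of $B_i$ has outcome $j$ with probability $\kappa(i,j)$ and displacement $d(i,j)+f_j-f_i$. For each multi-state $s$ of the three old movers, create a stopper with displacement $-\sum_kf_{s_k}$. Discard the old bandits, and start at $z+\sum_kf_{\hat s_k}$.

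Give the new coordinates the bases $P/(P-1)$, for distinct primes $P>\nu+1$. The bases remain independent, as is seen by considering the largest such prime in a supposed relation. Each old state has a transition whose multiplier is less than $1$. Take the primes so large that (\ref{drift}) still holds and that both copies of every such transition still have multipliers below some fixed $\theta<1$.

Call a play of $B_i$ \emph{proper} if coordinate $i$ is positive when the play is made. As long as all plays are proper, the new coordinates form the indicator vector of an old multi-state, and the new problem reproduces the old one. So the old problem has a winning policy if and only if the new one has a winning policy whose plays are almost surely proper.

It remains to exclude a winning policy that, with positive probability, makes a first improper play, say of $B_i$. At this play and at each later play of a mover, consider an outcome $j\ne i$ whose multiplier is below $\theta$. One exists because there are two copies to choose from. Along these outcomes coordinate $i$ stays negative. No stopper can win there, so the policy plays none. Hence there is a history of positive probability along which the product of the multipliers is less than $\zeta$. By (\ref{drift}), this product is a nonnegative supermartingale. Fatou's lemma shows that the conditional mean of $Z$, given that history, is less than $\zeta$. This contradicts (\ref{win}).

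The new problem therefore has a winning policy if and only if $n\notin H$. The bandits in its program are memoryless and do not depend on $n$. The proof of Proposition \ref{main}(a) now applies.
\end{proof}

\section{A fifth bandit}

In the preceding section the input $n$ was carried by the bounds, and a winning policy was easy to describe whenever one existed. Now chance will select $n$, and the decision maker will face an irrevocable choice that depends on it.

\subsection{Two options}

Take $J=3$, with bases $\alpha=3/2$, $\beta=2$ and $\gamma=5$. The displacements defined earlier are given third coordinate $0$. Bandits 2, 3 and 4 are unchanged. Bandit 1 is the Guesser for a machine $M_0$, preceded by two new states. It begins at $\load$, and its new transitions are:
\begin{center}
\begin{tabular}{lcc}
transition & probability & displacement\\ \hline
$\load\to\load$ & $\eta$ & $(2,0,0)$\\
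$\load\to\ready$ & $1-\eta$ & $(-1,-1,-2)$\\
$\ready\to\start$ & $1$ & $(1,1,-1)$
\end{tabular}
\end{center}
Bandit 5 comes in two versions.
\begin{itemize}
\item In \emph{Version G}, it is the Guesser for a machine $M_1$, preceded by an initial state that leads to its $\start$ with probability $1$ and displacement $(1,1,-1)$.
\item In \emph{Version S}, it is a second stopper, with displacement $(0,0,-1)$.
\end{itemize}
Since $\alpha\beta<\gamma$, condition (\ref{drift}) holds when $\eta$ is small enough. The starting position is $z=(2,2,3)$.

Let $X$ be the number of loops at $\load$ in the path of bandit 1. It equals $n$ with probability $(1-\eta)\eta^n$. Playing only bandit 1 until it enters $\ready$ leads to the position $(2X+1,1,1)$.

Say that \emph{option 0} is taken if bandit 1 is ever played in state $\ready$, and that \emph{option 1} is taken if bandit 5 is ever played. Let $E_{n,v}$ be the event that $X=n$ and option $v$ is taken.

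\begin{prop}\label{option}
In either version, every winning policy has these properties.
\begin{itemize}
\item[(a)] With probability $1$, bandit 1 enters $\ready$ and exactly one option is taken.
\item[(b)] If option $v$ starts a Guesser whose machine halts from $(n,0)$, then $E_{n,v}$ has probability $0$.
\end{itemize}
\end{prop}

\begin{proof}
A win requires the third coordinate to fall by exactly $3$. Entry to $\ready$ lowers it by $2$, each option lowers it by $1$, and nothing else changes it. This proves (a).

For (b), consider the path that the Guesser in question follows from its $\start$. No part of that path is seen before option $v$ is taken, so it is independent of $E_{n,v}$. With positive probability it is forever faithful for input $n$. Suppose that it is, that $E_{n,v}$ occurs, and that the decision maker wins. Then bandit 1 has entered $\ready$ and the other option has not been taken. The first two coordinates of the final position therefore equal some $Y_t$, for that Guesser and input $n$, less a member of $A\times A$. By Proposition \ref{faithful} they are not both $0$, which is a contradiction. So the policy would fail to win with positive probability if $E_{n,v}$ had positive probability.
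\end{proof}

\subsection{Noncomputable policies with one constraint}

\begin{prop}\label{policy}
Let $u_1$ be exponential, and let $u_0$ be linear or exponential. There is an instance of Program 1 with five bandits and one constraint, satisfying Hypothesis D, whose optimal value is rational and is attained, but not by any computable feasible policy.
\end{prop}

\begin{proof}
Let $\psi$ be a partial recursive function with values in $\{0,1\}$ that has no total recursive extension. The usual example is $\psi(n)=1-\min\{1,\varphi_n(n)\}$, where $\varphi_n$ is the $n^{\rm th}$ partial recursive function. For $v=0,1$, let $M_v$ run Minsky's machine for $\psi$ and then halt if the first counter equals $2^v$, looping forever otherwise. No input makes both $M_0$ and $M_1$ halt. Moreover, $M_v$ halts from $(2^n,0)$ if and only if $\psi(n)=v$.

Use the program of Version G. The following policy is winning. Play bandit 1 until it enters $\ready$, and take an option $v$ for which $M_v$ does not halt from $(X,0)$. The position is now $(2X+2,2,0)$. Continue with that Guesser as in Proposition \ref{halting}. By Proposition \ref{tight}, the optimal value is the rational number $C_0$, and the optimal policies are precisely the winning ones.

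Suppose a winning policy is computable. Consider the event that, within $\tau$ plays, bandit 1 enters $\ready$ after exactly $n$ loops and option $v$ is taken. Its probability can be approximated to any accuracy, given $n$, $v$ and $\tau$. By Proposition \ref{option}(a), this probability increases to that of $E_{n,v}$ as $\tau\to\infty$, and for each $n$ the limit is positive for at least one $v$.

A search over $v$, $\tau$ and the accuracy therefore finds, for each $n$, an option $v(n)$ for which $E_{2^n,v(n)}$ has positive probability. By Proposition \ref{option}(b), $v(n)\ne\psi(n)$ whenever $\psi(n)$ is defined. Thus $1-v(n)$ is a total recursive extension of $\psi$, which is impossible.
\end{proof}

\subsection{A noncomputable value with two constraints}

A real number is \emph{computable} if an algorithm approximates it to any requested accuracy.

\begin{prop}\label{value}
Let $u_1$ be exponential, and let each of $u_0$ and $u_2$ be linear or exponential. There is a feasible instance of Program 1 with five bandits and two constraints, satisfying Hypothesis D, whose optimal value is not computable.
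\end{prop}

\begin{proof}
Use Version S with $M_0=M^*$. By Proposition \ref{moment}, constraints 1 and 2 can be made to read $\E^\pi Z^2\le\zeta^2$ and $\E^\pi Z\ge\zeta$. By Proposition \ref{tight}, the feasible policies are then the winning ones. For type $0$, take $\ell=1$, with bonus $\frac12$ for bandit 4 and bonus $0$ for bandit 5. For a winning policy, $V_0^\pi$ equals $u_0(0)$ plus $\zeta/2$ times the probability, in the target problem, that bandit 4 ends the play.

A win by bandit 4 requires option 0. By Proposition \ref{option}(b), the probability of such a win is at most the probability that $X\notin H$.

This bound is attained by a winning policy. Play bandit 1 until it enters $\ready$. If $X\in H$, use the drains to move from $(2X+1,1,1)$ to $(0,0,1)$, and play bandit 5. If $X\notin H$, take option 0 and win with bandit 4, as in Proposition \ref{halting}. Consequently,
\[
F=u_0(0)+\frac{\zeta(1-\eta)}{2}\sum_{n\notin H}\eta^n .
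\]
Suppose membership in $H$ is known for all integers below $n$. The rest of the sum is at least $\eta^n$ if $n\notin H$. It is at most $\eta^{n+1}/(1-\eta)\le\eta^n/2$ if $n\in H$. Approximations to $F$ would thus decide $H$, one integer after another.
\end{proof}

\section{Approximation with one constraint}

The second constraint in Proposition \ref{value} cannot be dropped. The proof uses inner and outer truncations, as do Kumar et al.\ \cite{KBKH} in their model, together with an exact treatment of the case in which the constraint has no slack.

\begin{prop}\label{approx}
Suppose $W=1$ and Hypothesis T holds. There is an algorithm that decides whether Program 1 is feasible. If it is, the algorithm computes, for any rational $\epsilon>0$, a number within $\epsilon$ of $F$ and a feasible policy $\pi$ with $V_0^\pi\ge F-\epsilon$.
\end{prop}

\begin{proof}
A classic result will be used; see Veinott \cite{V} and \cite[Section 2]{DFR}. If every stationary deterministic policy of a finite decision process has a transient rate matrix, then one of these policies is optimal among all policies from every state, and its values satisfy the optimality equation. The estimate in Proposition \ref{tail} verifies this premise for each type.

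In particular, the largest type-1 utility $U(s)$ from each multi-state $s$ is rational and can be computed. Program 1 is feasible if and only if $C_1\le U(\hat s)$.

Suppose $C_1=U(\hat s)$. Write $s^j$ for the multi-state that results from $s$ when the bandit played moves to $j$, and put
\[
g(s,k)=U(s)-r_1(s_k)-\sum_jq_1(s_k,j)\,U(s^j)\ \ge0 .
\]
Substitution in (\ref{V}) and telescoping give
\[
U(\hat s)-V_1^\pi=\sum_{h,k}y(h,k)\,q_1(h)\,g(s(h),k).
\]
So $\pi$ is feasible if and only if $g(s(h),k)=0$ whenever $y(h,k)>0$. Maximizing type-0 utility with these actions only is an unconstrained transient problem, and it can be solved exactly.

Suppose $C_1<U(\hat s)$. Write $F(C)$ for the optimal value when the bound is $C$. Since $\mathcal V$ is convex, $F(\cdot)$ is concave on $(-\infty,U(\hat s)]$, hence continuous at $C_1$. For each $\tau$ with $C_1+2\epsilon_\tau\le U(\hat s)$, solve the two linear programs
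\[
F_\tau^{\pm}=\pm\epsilon_\tau+\max\{v_0: v\in\mathcal V_\tau,\ v_1\ge C_1\mp\epsilon_\tau\}.
\]
Proposition \ref{tail} gives
\[
F(C_1+2\epsilon_\tau)-2\epsilon_\tau\le F^-_\tau\le F(C_1)\le F^+_\tau\le F(C_1-2\epsilon_\tau)+2\epsilon_\tau .
\]
Increase $\tau$ until $F_\tau^+-F_\tau^-\le\epsilon$, which must eventually occur. Follow the solution for $F_\tau^-$ during the first $\tau$ plays, and follow any priority rule thereafter. This policy is feasible, and its type-0 utility is at least $F_\tau^-$.
\end{proof}

\section{Remaining cases}

Table 3 collects the results under Hypothesis T. Its first column is due to \cite{DPR,DFR}. Each ``no'' requires an exponential constraint and holds with at most five bandits.

\begin{center}
\begin{tabular}{lccc}
\multicolumn{4}{c}{\textbf{Table 3}. What can always be done.}\\
 & $W=0$ & $W=1$ & $W\ge2$\\ \hline
compare $F$ with a rational threshold & yes & no & no\\
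attain $F$ with a computable policy & yes & no & no\\
decide feasibility & yes & yes & no\\
approximate $F$ to any accuracy & yes & yes & no
\end{tabular}
\end{center}

The number of constraints at which each task becomes impossible is thus determined. The number of bandits is not. With one bandit there is nothing to choose, and with four the threshold problem is undecidable. The cases of two and three bandits are left open, as is the computational cost of approximation with one constraint.

\end{document}
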